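# The Limits of Negative Preference Optimization in Logistic Models: From Wasted Gradients to a Sharp Collapse Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative Preference Optimization (NPO) is a standard objective for unlearning in large language models. Its theoretical support comes from logistic regression with nearly orthogonal features, where NPO diverges logarithmically and gradient ascent diverges linearly. We ask how much protection against catastrophic collapse this slowdown provides once the forget set has been memorized.

We show that the answer is governed by the constant $\beta/(1+\beta)$, where $\beta$ is the inverse temperature. First, take arbitrary unit-norm features and run NPO with small gradient steps from a slightly perturbed model. Up to explicit error terms, the probability that the model still assigns to the examples it is unlearning, averaged by gradient norm, is at most $\beta/(1+\beta)$. The proof follows the volume of a cloud of trajectories. For small $\beta$ and large initial margins, it also bounds how close NPO can come, on the time scale of training, to a retrained model that classifies the forget set correctly. Second, on a high-dimensional two-class mixture with nearly orthogonal features, $\beta/(1+\beta)$ is asymptotically the exact fraction of the training set that NPO with a retain loss can erase. For smaller forget sets, the test error tends to zero at every step. Every iterate that erases a larger fraction has test error tending to one, for any fixed retain weight. In a range of dimensions, this holds for the unmodified algorithm, with no perturbation.

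## 1 Introduction

Machine unlearning seeks to remove the effect of a forget set from a trained model without retraining it. The simplest method, gradient ascent (GA) on the forget loss, often destroys the model before the task is done. Zhang et al. (2024) called this failure *catastrophic collapse* and proposed NPO as a remedy. NPO multiplies each example's GA gradient by a weight that decays as the example is unlearned.

Two findings support the method. In logistic regression with nearly orthogonal features, NPO moves a distance of order $\log t$ in $t$ steps, whereas GA moves a distance of order $t$ (Zhang et al., 2024, Theorem 2). On the TOFU benchmark (Maini et al., 2024), NPO with a tuned retain loss gives good results even when 50% or 90% of the data is removed. One might hope to join these findings in a theorem stating that slow divergence leaves a long interval in which the forget set is erased and the model is intact.

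We determine when such a theorem can hold. Training also moves logarithmically, so the margin $B$ of a trained model is only about the logarithm of its training time. Moreover, training contracts differences between margins, and ascent expands them again. Memorized examples are therefore released at different times, spread over a period comparable to the training time on a logarithmic scale. While NPO waits for the later examples, it drives the earlier ones to margin $-B/\beta$. Erasing one example thus removes as much signal as $1+1/\beta$ examples supplied.

**Contributions and outline.**

- We prove an efficiency bound for arbitrary unit-norm features (Section 3.1). After a small Gaussian perturbation of the start, the gradient-weighted mean probability of the forget examples is at most $\beta/(1+\beta)$, up to a step-size term and an explicit error. The bound holds at all stopping times, and its constant is optimal.
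- We deduce that NPO without a retain loss stays away from the retrained model (Section 3.2). Suppose the start is perturbed, the forget margins are large, the run is on the time scale of training, and the target classifies the forget set correctly. Then a fraction $(1-\beta)/(1+\beta)$ of the initial distance remains, up to explicit errors.
- We compute the asymptotic trade-off between forgetting and utility along the entire trajectory on a nearly orthogonal mixture (Section 4). With any fixed positive retain weight, the collapse threshold is $\beta/(1+\beta)$. Without the retain loss, collapse takes a number of steps only polynomial in the training length. A different forget-only loss succeeds on the same instances for every forget fraction.

### 1.1 Related work

The closest observations are empirical. Georgiev et al. (2024) found that ascent unlearns examples at different rates, so that no stopping time suits them all. Wang et al. (2025) traced excessive unlearning under GA to gradients on tokens that are already unlearned. Fan et al. (2024) reported that NPO over-forgets easy examples and under-forgets hard ones. We prove that such an imbalance arises even among statistically identical examples, and we determine its size.

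Several theoretical obstructions are known. They come from correlations between the forget and retain sets (Mavrothalassitis et al., 2025), the order of training stages (Yu et al., 2025), vanishing gradients at exact interpolation (Block et al., 2025), and information missing from the trained model (Radić et al., 2026). Our obstruction persists with orthonormal features, with a single training stage, and on instances that another forget-only method solves. We know of no earlier lower bound for NPO that covers arbitrary feature geometry or gives a sharp threshold in the forget fraction.

Maclaurin et al. (2015a) tracked the entropy of gradient descent through its Jacobian, and we use their bound on the log-determinant. Maclaurin et al. (2015b) observed that reversing training requires information that training discards. Our change of variables has the form of an integral fluctuation theorem (Seifert, 2005), and our use of a perturbation follows smoothed analysis (Spielman and Teng, 2004).

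Logarithmic growth of margins is due to Soudry et al. (2018). On separable data, loss weights eventually cease to matter, while rescaled logits change the limiting margins (Byrd and Lipton, 2019; Kini et al., 2021). These results suggest the $t\to\infty$ limit in Section 4. The main difficulty there is to exclude every early stopping time.

## 2 Preliminaries on NPO in Logistic Models

**Model.** The examples $(x_i,y_i)$ have $y_i\in\{0,1\}$ and $x_i\in\mathbb R^d$ with $\|x_i\|=1$. They are split into a forget set $\mathcal F$ of size $m$ and a retain set $\mathcal R$. Put $z_i=(2y_i-1)x_i$. The *margin* of example $i$ is $u_i(\theta)=\langle z_i,\theta\rangle$, and its probability is $\sigma(u_i)$, where $\sigma$ is the sigmoid. For a reference model $\theta_{\rm ref}$, let $p_i=\sigma(u_i(\theta_{\rm ref}))$. The NPO and retain losses are

$$
\mathcal L_{\rm NPO}=\frac{2}{\beta m}\sum_{i\in\mathcal F}\log\Big(1+\Big(\frac{\sigma(u_i)}{p_i}\Big)^{\beta}\Big),\qquad
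\mathcal L_{\rm RT}=-\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\log\sigma(u_j).
$$

**Algorithm.** Define

$$
W_i(u)=\frac{2\sigma(u)^\beta}{\sigma(u)^\beta+p_i^\beta},\qquad w_i(u)=W_i(u)\,\sigma(-u).
$$

We study the iteration

$$
\theta^{(t+1)}=\theta^{(t)}-\sum_{i\in\mathcal F}a_i^{(t)}z_i+\sum_{j\in\mathcal R}a_j^{(t)}z_j, \tag{1}
$$

where $a_i^{(t)}=\eta_{t,i}\,w_i(u_i^{(t)})$ on $\mathcal F$ and $a_j^{(t)}=\eta_{t,j}\,\sigma(-u_j^{(t)})$ on $\mathcal R$. The step sizes $\eta_{t,i}\ge0$ are fixed in advance, which allows any schedule and any sequence of minibatches. Full-batch descent on $\mathcal L_{\rm NPO}+\lambda\mathcal L_{\rm RT}$ uses $\eta/m$ on $\mathcal F$ and $\lambda\eta/|\mathcal R|$ on $\mathcal R$. Taking $\beta=0$ in (1) gives GA. We write

$$
\alpha_\beta=\frac{\beta}{1+\beta},\qquad
h=2(1+\beta)\sup_t\Big\|\sum_i\eta_{t,i}z_iz_i^\top\Big\|_{\rm op}.
$$

For full-batch descent, $h\le2(1+\beta)(1+\lambda)\eta$.

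**Gradient mass.** The number $a_i^{(t)}$ is the norm of example $i$'s contribution to step $t$. Define

$$
A_t=\sum_{k<t}\sum_{i\in\mathcal F}a_i^{(k)},\qquad
U_t=\sum_{k<t}\sum_{i\in\mathcal F}a_i^{(k)}\sigma(u_i^{(k)}),\qquad
Q_t=\sum_{k<t}\sum_{j\in\mathcal R}a_j^{(k)}.
$$

We call $U_t/A_t$ the *efficiency*. It is near one if the updates act on examples that the model still predicts, and near zero if they act on examples that it already rejects.

**Starting point.** We take $\theta^{(0)}=\theta_{\rm ref}+\nu g$ with $g\sim\mathcal N(0,I_d)$. No further noise is added. The case $\nu=0$ is the unmodified algorithm.

## 3 Lower Bounds on Arbitrary Data

### 3.1 The efficiency of NPO

The NPO weight is meant to withdraw gradient from unlearned examples. Our first result limits how well it can do so.

**Theorem 1 (Efficiency bound).** *Let $\beta\ge0$, $\nu>0$, $h\le1/2$ and $\zeta\in(0,1)$. Let $r$ be the number of examples used in (1). With probability at least $1-\zeta$, for all $t\ge1$,*

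$$
U_t\le(\alpha_\beta+h)A_t+2Q_t+\mathcal E_t,
$$

*where*

$$
\mathcal E_t=r\log\Big(4+\frac{4\|\theta^{(t)}-\theta^{(0)}\|^2}{r\nu^2}\Big)+\log\frac{t(t+1)}{\zeta}. \tag{2}
$$

The proof is in Appendix A.1. To see the scale of the error, suppose that there is no retain loss and that $m$ well-conditioned examples each receive mass of order $B$. Then $A_t\asymp mB$, while $\mathcal E_t=O(m\log(B/\nu)+\log(t/\zeta))$. For large $m$ and $B$, the perturbation may be as small as $e^{-o(B)}$. At $\beta=0.1$, the efficiency is then at most about $1/11$. Section 4 shows that the constant $\alpha_\beta$ cannot be lowered.

**Why volume matters.** The NPO loss is concave at a memorized example, so mass spent there expands volume in parameter space at unit rate. The loss is convex at a rejected example, but mass spent there contracts volume at rate at most $\beta$. A cloud of trajectories that remains in a moderate region cannot expand much. Each unit of mass of the first kind must therefore be offset by about $1/\beta$ units of the second.

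**The role of the perturbation.** No such bound holds at every starting point. With orthonormal features, equal initial margins $B$ and full-batch steps, all margins reach zero together. The efficiency at that step tends to one as $B\to\infty$. Theorem 1 shows that this behavior is unstable.

The proof allows any fixed numbers $p_i\in(0,1]$. One may therefore also take $\theta^{(0)}$ itself as the reference, with its forget margins stored on a grid of mesh $\nu$. Outside an event of probability $\zeta$, each stored margin takes one of at most $M=2\sqrt{2\log(2m/\zeta)}+2$ values. A union bound then adds $m\log M$ to $\mathcal E_t$.

**Autoregressive models.** The argument extends to a linear softmax head with vocabulary size $V$ on frozen unit-norm token features. Run sequence-level NPO without a retain loss, from a start perturbed as above. Assign a token of probability $\pi$ the mass $\eta_{t,i}W_i(1-\pi)$, where $W_i$ is the NPO weight of its response. Define $A_t$ and $U_t$ by summing over tokens.

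**Proposition 2 (Softmax heads).** *Suppose that the Gram matrix of the token features within each response has norm at most $\Lambda$. Suppose also that each step's objective, including its step sizes, has Hessian norm at most $h\le1/2$ everywhere. Then the conclusion of Theorem 1 holds with $\alpha_{\beta\Lambda}$ in place of $\alpha_\beta$, and with $r$ equal to $V$ times the number of forget tokens.*

The proof is in Appendix A.2.

### 3.2 Distance to the retrained model

We return to the logistic model. Let $P$ be the orthogonal projection onto the span of the forget features. We measure distance after applying $P$, so NPO is not charged for directions in which it cannot move.

**Theorem 3 (Distance to the target).** *Run (1) without a retain loss, under the assumptions of Theorem 1. Fix a horizon $\tau$ and a number $\bar B\ge1$ such that $\sum_{t<\tau}\eta_{t,i}\le e^{\bar B}$ for all $i\in\mathcal F$. The following holds on the event of Theorem 1. Suppose $B>0$, $\kappa\ge0$ and $\theta^\star$ satisfy*

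$$
u_i(\theta^{(0)})\ge B,\qquad u_i(\theta^\star)\ge-\kappa B\qquad\text{for all }i\in\mathcal F.
$$

*Put $\Delta=\|P(\theta^{(0)}-\theta^\star)\|$ and $\gamma=(\alpha_\beta+h)\bar B/B$. Then*

$$
\min_{t\le\tau}\|P(\theta^{(t)}-\theta^\star)\|\ge\Big(\frac{2(1-\gamma)}{1+\kappa}-1\Big)\Delta-\sqrt{2K},
$$

*where*

$$
K=\bar B\Big[m\log\Big(4+\frac{16\Delta^2}{m\nu^2}\Big)+\log\frac{\tau(\tau+1)}{\zeta}\Big]+2m.
$$

The proof is in Appendix A.3. On a fixed separable dataset, $T$ small gradient steps on the logistic loss produce minimum margin $(1+o(1))\log T$ (Soudry et al., 2018). Thus $\bar B\approx B$ allows an unlearning run as long as the original training. If the retrained model classifies the forget set correctly, we may take $\kappa=0$. For small steps, the leading factor is then approximately

$$
\frac{1-\beta}{1+\beta},
$$

which is $9/11$ at $\beta=0.1$.

The additive term is $o(\Delta)$ when $B\to\infty$, $\bar B=O(B)$, $\Delta\gtrsim\sqrt m\,B$, $\log(1/\nu)=o(B)$ and $\log(\tau/\zeta)=o(mB)$. The condition on $\Delta$ holds, for example, if the Gram matrix has bounded norm and retraining lowers a constant fraction of the forget margins by $B/2$.

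## 4 A Sharp Threshold for Catastrophic Collapse

### 4.1 Setup

**Dataset.** Fix $\mu\in\mathbb R^d$ with $\|\mu\|^2=s/n$. An example has a uniform label $y$ and features $x=(2y-1)(\mu+\xi)$. Here $\xi$ is independent of $y$ and uniform on the sphere of radius $\sqrt{1-\|\mu\|^2}$ in $\mu^\perp$. We draw $n$ independent examples and forget the first $m$.

**Training and unlearning.** The reference model is obtained by $T$ gradient steps from zero on the mean cross-entropy of all $n$ examples. The retrained model is obtained in the same way from $\mathcal R$. Unlearning is full-batch descent on $\mathcal L_{\rm NPO}+\lambda\mathcal L_{\rm RT}$. All three use the step size $\eta$. The numbers $\eta,\beta>0$ and $\lambda\ge0$ are fixed.

**Regime.** Let $n\to\infty$ with $m/n\to\alpha\in(0,1)$, and assume

$$
B:=\log(T/n)\to\infty,\qquad
\delta:=s+\sqrt{n/d}\,\log n\to0,\qquad
s\sqrt{d/n}\to\infty. \tag{3}
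$$

These conditions say that the data are memorized, that the features are nearly orthogonal, and that the signal is learnable. We also assume one of the following.

- **(P) Perturbed start:** $0<\nu\le s$ and $\log(1/\nu)=o(B)$.
- **(U) Unmodified algorithm:** $\nu=0$, $d\le n^3$, $\log(d/n)=o(B)$ and $\delta^2B^4=o(\sqrt{n/d})$.

For example, take $T=n^2$. Then (3) and (P) hold with $d=\lceil n\log^3n\rceil$ and $s=\nu=1/\log n$. Conditions (3) and (U) hold with $d=\lceil n\log^{14}n\rceil$ and $s=\log^{-6}n$.

**Evaluation metrics.** The *erased fraction* and the *signal* are

$$
\phi(\theta)=\frac1n\sum_{i\in\mathcal F}\min\Big\{1,\Big(1-\frac{u_i(\theta)}B\Big)_+\Big\},\qquad
S(\theta)=\frac{\langle\mu,\theta\rangle}{sB}.
$$

Asymptotically, the reference model has $(\phi,S)=(0,1)$ and the retrained model has $(\phi,S)=(\alpha,1-\alpha)$. We write $\phi_t$ and $S_t$ for the values at $\theta^{(t)}$, and set

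$$
\ell_t=\log(1+t/n),\qquad \rho_t=\max\{1,\ell_t/B\}.
$$

### 4.2 Results

**Theorem 4 (Trade-off along the whole trajectory).** *Assume (3) and either (P) or (U). Fix $\varepsilon>0$. With probability tending to one, the following hold uniformly over all $t\ge0$.*

*(a) The signal satisfies*

$$
S_t=\begin{cases}
\rho_t\,(1-\phi_t/\alpha_\beta)+o(\rho_t),&\lambda>0,\\[2pt]
1-\phi_t-\rho_t\phi_t/\beta+o(\rho_t),&\lambda=0.
\end{cases}
$$

*(b) If $\ell_t\le(1-\varepsilon)B$, then $\phi_t=o(1)$. If $\ell_t\ge(1+\varepsilon)B$, then $\phi_t=\alpha+o(1)$.*

*(c) The test error is $o(1)$ if $S_t\ge\varepsilon\rho_t$, and $1-o(1)$ if $S_t\le-\varepsilon\rho_t$.*

**Corollary 5 (Collapse threshold and collapse time).** *Under the same assumptions, the following hold with probability tending to one.*

1. *Every iterate with $\phi_t\ge\alpha_\beta+\varepsilon$ has test error $1-o(1)$.*
2. *If $\lambda>0$ and $\alpha<\alpha_\beta$, every iterate has test error $o(1)$.*
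3. *If $\lambda=0$, the first step $t_{\rm col}$ with test error at least $1/2$ satisfies*

$$
t_{\rm col}/n=(T/n)^{\max\{1,\ \beta(1-\alpha)/\alpha\}+o(1)}.
$$

Both results are proved in Appendix A.4.

**Early stopping and retain weights do not move the threshold.** In this model, erasing half of the data without collapse requires $\beta\ge1$, and erasing 90% requires $\beta\ge9$. The collapse time in Corollary 5 is consistent with the logarithmic divergence proved by Zhang et al. (2024), because the distance to collapse is itself logarithmic in $T$.

**The limit belongs to the loss.** Consider the unlikelihood loss of Welleck et al. (2020), which is $-m^{-1}\sum_{i\in\mathcal F}\log(1-\sigma(u_i))$. It is convex, so small gradient steps on it do not expand volume.

**Proposition 6 (The task is solvable).** *Assume (3) and $0\le\nu\le s$. Run gradient descent on the unlikelihood loss alone for $t$ steps, where $2mB/\eta\le t\le ne^{o(B)}$. For every $\alpha\in(0,1)$, with probability tending to one, both this iterate and the retrained model have $(\phi,S)=(\alpha,1-\alpha)+o(1)$ and test error $o(1)$.*

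The proof is in Appendix A.8.

## 5 Conclusion

For logistic models with memorized data, the inverse temperature limits how much NPO can unlearn. The constant $\beta/(1+\beta)$ bounds its asymptotic efficiency from a perturbed start on arbitrary unit-norm features. The same constant is the exact collapse threshold on our mixture.

Our results concern gradient steps in linear models and are informative when margins are large. They do not cover transformers trained with AdamW, so they do not contradict the TOFU experiments. We also leave open the best constant in Theorem 3 and the effect of retain weights that grow with the training length.

## A Proofs

### A.1 Proof of Theorem 1

Write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 7 (Volume bound).** *Let $f_0,f_1,\ldots$ be $C^2$ functions whose gradients lie in a fixed subspace of dimension at most $r$, with $\|\nabla^2f_k\|_{\rm op}\le h\le1/2$. Let $\theta^{(0)}\sim\mathcal N(\bar\theta,\nu^2I)$ and $\theta^{(k+1)}=\theta^{(k)}-\nabla f_k(\theta^{(k)})$. Put $H_k=\nabla^2f_k(\theta^{(k)})$. With probability at least $1-\zeta$, for all $t\ge1$,*

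$$
\sum_{k<t}\big(-\operatorname{tr}H_k-h\|H_k\|_*\big)\le\mathcal E_t.
$$

*Proof.* The component orthogonal to the subspace never changes and does not affect the dynamics. Since (2) increases with $r$, we may assume that the whole space is $\mathbb R^r$.

Each map $\theta\mapsto\theta-\nabla f_k(\theta)$ is injective, because $\nabla f_k$ is $1/2$-Lipschitz. Hence $\theta^{(0)}\mapsto\theta^{(t)}$ is injective, with Jacobian determinant $J_t=\prod_{k<t}\det(I-H_k)>0$. For $|x|\le h$, we have $\log(1-x)\ge-x-x^2\ge-x-h|x|$. The sum in the lemma is therefore at most $\log J_t$.

Let $p$ be the density of $\theta^{(0)}$, and let $q$ be any probability density. A change of variables gives

$$
\mathbb E\Big[\frac{J_t\,q(\theta^{(t)})}{p(\theta^{(0)})}\Big]\le1.
$$

Apply Markov's inequality with failure probability $\zeta/(t(t+1))$, and sum over $t$. With probability at least $1-\zeta$, for all $t\ge1$,

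$$
\log J_t\le\log\frac{p(\theta^{(0)})}{q(\theta^{(t)})}+\log\frac{t(t+1)}\zeta.
$$

Take $q$ to be the product Cauchy density with center $\bar\theta$ and scale $\nu$. Consider a coordinate in which $\theta^{(0)}-\bar\theta$ equals $\nu g$ and $\theta^{(t)}-\theta^{(0)}$ equals $\nu x$. Its factor in the density ratio is at most

$$
1.3\,e^{-g^2/2}\big(1+(g+x)^2\big)\le2.6\,(1+g^2)e^{-g^2/2}(1+x^2)\le4(1+x^2).
$$

Taking logarithms and applying Jensen's inequality over the $r$ coordinates gives (2). ∎

Iteration (1) has the form required by Lemma 7. Writing $\pi=\sigma(u)$, differentiation gives

$$
\frac{w_i'(u)}{w_i(u)}=\beta(1-\pi)\Big(1-\frac{W_i(u)}2\Big)-\pi.
$$

Since $0<W_i<2$, it follows that

$$
-w_i'\ge\big((1+\beta)\pi-\beta\big)w_i,\qquad |w_i'|\le(1+\beta)w_i\le2(1+\beta).
$$

The second derivative of a retain term lies in $[0,\sigma(-u)]$. Thus every Hessian has norm at most $h$. Because $\|z_i\|=1$,

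$$
-\sum_{k<t}\operatorname{tr}H_k\ge(1+\beta)U_t-\beta A_t-Q_t,\qquad
\sum_{k<t}\|H_k\|_*\le(1+\beta)A_t+Q_t.
$$

Lemma 7 now gives

$$
(1+\beta)U_t\le\big(\beta+(1+\beta)h\big)A_t+(1+h)Q_t+\mathcal E_t.
$$

Dividing by $1+\beta$ proves the theorem. ∎

### A.2 Proof of Proposition 2

Consider one response with token features $x_k$, predicted distributions $q_k$ and correct-token probabilities $\pi_k$. The Hessian of its NPO loss is

$$
W\Big[-\sum_kF_k+\beta(1-W/2)\,vv^\top\Big],
$$

where $F_k=(\operatorname{diag}q_k-q_kq_k^\top)\otimes x_kx_k^\top\succeq0$ and $v=\sum_k(e_{y_k}-q_k)\otimes x_k$. We have

$$
2\pi_k(1-\pi_k)\le\operatorname{tr}F_k=1-\|q_k\|^2\le2(1-\pi_k),
$$

$$
\|v\|^2\le\Lambda\sum_k\|e_{y_k}-q_k\|^2\le2\Lambda\sum_k(1-\pi_k)^2.
$$

Sum over responses and steps, with their step sizes. The negative traces add up to at least $2[(1+\beta\Lambda)U_t-\beta\Lambda A_t]$. The nuclear norms add up to at most $2(1+\beta\Lambda)A_t$. All gradients lie in the tensor product of $\mathbb R^V$ with the span of the token features. Lemma 7 gives the result. ∎

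### A.3 Proof of Theorem 3

Fix $1\le t\le\tau$, and put

$$
D=\theta^{(0)}-\theta^{(t)},\qquad D^\star=P(\theta^{(0)}-\theta^\star),\qquad c=\frac{1-\gamma}{1+\kappa}\le1.
$$

Since $PD=D$, we must show that $\|D-D^\star\|\ge(2c-1)\Delta-\sqrt{2K}$. This is immediate unless $c>1/2$ and $\|D\|\le2\Delta$, so assume both. Then $\bar B\mathcal E_t+2m\le K$.

We first note that, for every real $u$,

$$
u\le\bar B\sigma(u)+(u-\bar B+1)_+.
$$

This is clear for $u\le0$. For $u\ge\bar B-1$, it follows from $\bar B\sigma(\bar B-1)\ge\bar B-1$. Between these points, it follows from the concavity of $\sigma$. Since $w_i(u)\le2e^{-u}$, we obtain

$$
u\,w_i(u)\le\bar B\sigma(u)w_i(u)+2e^{-\bar B}.
$$

Step $k$ decreases $\frac12\|\theta\|^2$ by at most $\sum_ia_i^{(k)}u_i^{(k)}$. Summing over steps and using Theorem 1,

$$
\langle\theta^{(0)},D\rangle-\tfrac12\|D\|^2
=\tfrac12\|\theta^{(0)}\|^2-\tfrac12\|\theta^{(t)}\|^2
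\le\bar BU_t+2m\le\gamma BA_t+K.
$$

The vector $D$ is a nonnegative combination of the forget vectors $z_i$, with coefficients summing to $A_t$. Hence $\langle\theta^{(0)},D\rangle\ge BA_t$ and $\langle\theta^\star,D\rangle\ge-\kappa BA_t$. Consequently,

$$
c\langle D^\star,D\rangle\le(1-\gamma)\langle\theta^{(0)},D\rangle\le\tfrac12\|D\|^2+K.
$$

It follows that $\|D-cD^\star\|^2\ge c^2\Delta^2-2K$. The triangle inequality gives

$$
\|D-D^\star\|\ge c\Delta-\sqrt{2K}-(1-c)\Delta. \qquad\blacksquare
$$

### A.4 Proofs of Theorem 4 and Corollary 5

Write $\|v\|_n=\|v\|/\sqrt n$ and $\chi=\sqrt{n/d}$. Constants may depend on $\alpha,\beta,\lambda,\eta$, but not on $n$ or $t$.

The Gram matrix of $n$ independent uniform unit vectors in $\mathbb R^{d-1}$, for $n\le d-1$, is within $C\chi$ of $I$ in operator norm with probability at least $1-2e^{-n/C}$ (Vershynin, 2012, Theorem 5.58). On this event, the Gram matrix of the $z_i$ is $I+E$, where

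$$
E=\frac sn\mathbf 1\mathbf 1^\top+E',\qquad \|E'\|_{\rm op}\le C\chi+s/n. \tag{4}
$$

Let $b_i^{(t)}=\sum_{k<t}a_i^{(k)}$ be the cumulative mass of example $i$. We use three lemmas, proved in Appendices A.5–A.7.

**Lemma 8 (Interference).** *Assume (4). Let $0=b^{(0)}\le\cdots\le b^{(t)}$ coordinatewise, and let $\Sigma$ be a diagonal sign matrix. The vector with coordinates $\max_{k\le t}|(E\Sigma b^{(k)})_i|$ has $\|\cdot\|_n$-norm at most $C\delta\|b^{(t)}\|_n$.*

**Lemma 9 (One example).** *Put $\ell=\ell_t$ and $L=C\log(2+\ell)$, for a sufficiently large $C$. Consider an example with a constant step size of order $1/n$.*

*(i) Suppose it is trained by cross-entropy, and $|u^{(k)}-B_0-b^{(k)}|\le\omega$ for $k\le t$, where $B_0\ge0$. Then $|b^{(t)}-(\ell-B_0)_+|\le\omega+L$.*

*Now suppose it is unlearned by NPO, with $|u(\theta_{\rm ref})-B|\le\omega$ and $|u^{(k)}-B+b^{(k)}|\le\omega$ for $k\le t$.*

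*(ii) We have $b^{(t)}\le B+\ell/\beta+2\omega+L$.*

*(iii) If $\ell\le B-\omega-L$, then $b^{(t)}\le1$.*

*(iv) If $\ell\ge B+\omega+L$, then $b^{(t)}\ge B+(\ell-L)/\beta-\omega$.*

**Lemma 10 (The unmodified algorithm).** *Under (3) and (U), with probability tending to one, uniformly over $\ell_t\le2B$,*

$$
\sum_{i\in\mathcal F}\min\{b_i^{(t)},B\}\le\alpha_\beta A_t+o(nB).
$$

**Step 1: the reference model.** Apply Lemmas 8 and 9(i) to training, with $B_0=0$. They give $\|b-B\mathbf 1\|_n\le C\delta\|b\|_n+O(\log B)$, and hence $\|b-B\mathbf 1\|_n=o(B)$. Therefore

$$
\|u(\theta_{\rm ref})-B\mathbf 1\|_n=o(B),\qquad S(\theta_{\rm ref})=1+o(1),\qquad \|\theta_{\rm ref}\|=O(\sqrt nB).
$$

**Step 2: bounds valid at all times.** From now on, $b$ denotes the mass accumulated during unlearning. Let $\Sigma$ be $-1$ on $\mathcal F$ and $+1$ on $\mathcal R$. Lemma 9 applies with $B_0=B$ and

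$$
\omega_i=|u_i(\theta_{\rm ref})-B|+\nu|\langle z_i,g\rangle|+\max_{k\le t}|(E\Sigma b^{(k)})_i|.
$$

If $\lambda=0$, the retain masses are simply zero. With probability tending to one, Lemma 8 gives $\|\omega\|_n\le o(B)+C\delta\|b^{(t)}\|_n$ for all $t$. Lemma 9 gives $b_i^{(t)}\le C(\rho_tB+\omega_i)$. Combining the two yields

$$
\|b^{(t)}\|_n=O(\rho_tB),\qquad \|\omega\|_n+L=o(\rho_tB), \tag{5}
$$

uniformly in $t$. Since $\langle\mu,z_i\rangle=s/n$, we also have

$$
S_t=1+\frac{Q_t-A_t}{nB}+o(1),\qquad
\phi_t=\frac1{nB}\sum_{i\in\mathcal F}\min\{b_i^{(t)},B\}+o(\rho_t). \tag{6}
$$

Lemma 9(i) gives

$$
\frac{Q_t}{nB}=(1-\alpha)(\rho_t-1)\,\mathbf 1\{\lambda>0\}+o(\rho_t). \tag{7}
$$

The margin of a fresh example has mean $sBS_t$. Its standard deviation is at most

$$
\|\theta^{(t)}\|/\sqrt{d-1}=O(\chi\rho_tB+\nu)=o(s\rho_tB).
$$

Chebyshev's inequality proves part (c).

**Step 3: early and late times.** We may assume $\varepsilon<1$. If $\ell_t\le(1-\varepsilon)B$, then (5) and Markov's inequality show that Lemma 9(iii) applies to all but $o(n)$ forget examples. Thus $\phi_t=o(1)$.

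If $\ell_t\ge(1+\varepsilon)B$, then Lemma 9(iv) applies to all but $o(n)$ forget examples, and all but $o(n)$ have negative margin. Together with Lemma 9(ii), this gives

$$
\phi_t=\alpha+o(1),\qquad \frac{A_t}{nB}=\alpha(1+\rho_t/\beta)+o(\rho_t). \tag{8}
$$

Part (b) follows. Substituting (7) and (8) into (6) proves part (a) for $\ell_t\ge(1+\varepsilon)B$.

**Step 4: the remaining times.** Suppose $\ell_t\le(1+\varepsilon)B$. Considering the cases $b_i^{(t)}\le B$ and $b_i^{(t)}>B$ separately, Lemma 9(ii) gives

$$
b_i^{(t)}\le\min\{b_i^{(t)},B\}/\alpha_\beta+\varepsilon B/\beta+2\omega_i+L.
$$

Hence $A_t/(nB)\le\phi_t/\alpha_\beta+O(\varepsilon)+o(1)$. We claim the reverse bound

$$
\phi_t\le\alpha_\beta\frac{A_t}{nB}+O(\varepsilon)+o(1). \tag{9}
$$

Under (U), it follows from Lemma 10 and (6).

Under (P), note that $\sigma(u_i^{(k)})\ge1-1/B$ as long as $b_i^{(k)}\le B-\omega_i-\log B$. Example $i$ therefore contributes at least $\min\{b_i^{(t)},B\}-\omega_i-\log B-1$ to $U_t$. Thus

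$$
U_t\ge(\phi_t-o(1))\,nB. \tag{10}
$$

Apply Theorem 1 conditionally on the data, with $\zeta=1/n$. By (4), $h=O(1/n)$. By (5),

$$
\mathcal E_t=O\big(n\log(B/\nu)+B+\log n\big)=o(nB).
$$

Together with (7) and (10), this proves (9).

The two bounds on $A_t$ give $S_t=1-\phi_t/\alpha_\beta+O(\varepsilon)+o(1)$. Since $\rho_t=1+O(\varepsilon)$ here, both formulas in part (a) hold up to $O(\varepsilon)+o(1)$. As $\varepsilon$ is arbitrary, Theorem 4 follows. ∎

**Proof of Corollary 5.** For either value of $\lambda$, part (a) implies $S_t\le\rho_t(1-\phi_t/\alpha_\beta+o(1))$. Part (c) then gives the first claim. The second follows from part (a), part (c) and $\phi_t\le m/n$.

For the third, let $\rho^\star=\max\{1,\beta(1-\alpha)/\alpha\}$ and take $\varepsilon$ small. Parts (a) and (b) show that $S_t$ is bounded below by a positive constant when $\ell_t\le(\rho^\star-\varepsilon)B$. At the first step with $\ell_t\ge(\rho^\star+\varepsilon)B$, it is bounded above by a negative constant. Part (c) finishes the proof. ∎

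**Optimality in Theorem 1.** Take (P), $\lambda=0$ and the first step with $\ell_t\ge(1+\varepsilon)B$. Apply (8), and apply (10) with $2\varepsilon$ in place of $\varepsilon$. They give

$$
U_t/A_t\ge\frac{\beta}{1+\beta+\varepsilon}-o(1),
$$

while $h\to0$ and $\mathcal E_t=o(A_t)$. So $\alpha_\beta$ cannot be replaced by a smaller constant.

### A.5 Proof of Lemma 8

The rank-one term in (4) contributes at most $s\|b^{(t)}\|_n$ to each coordinate. For $M=E'\Sigma$, we use the dyadic argument of Rademacher and Menshov.

Interpolate the path $b$ linearly. Cut it into $2^J\in[n,2n)$ pieces of equal $\ell_1$-length, which is at most $\|b^{(t)}\|/\sqrt n$. Every point of the path is a sum of at most one dyadic increment from each of $J+1$ levels, plus a remainder of norm at most $\|b^{(t)}\|/\sqrt n$.

The increments $v_I$ at one level are nonnegative and sum to $b^{(t)}$. Therefore

$$
\sum_i\max_I|(Mv_I)_i|^2\le\|M\|_{\rm op}^2\sum_I\|v_I\|^2\le\|M\|_{\rm op}^2\|b^{(t)}\|^2.
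$$

The remainder contributes at most $\|M\|_{\rm op}\|b^{(t)}\|/\sqrt n$ to each coordinate. The vector of maxima thus has Euclidean norm at most $(J+2)\|M\|_{\rm op}\|b^{(t)}\|\le C\delta\|b^{(t)}\|$. ∎

### A.6 Proof of Lemma 9

One step adds mass $O(1/n)$, and the step sizes sum to $\Theta(e^\ell-1)$.

**(i)** Once $b^{(k)}\ge\ell-B_0+\omega$, the margin is at least $\ell$. All further steps up to time $t$ then add mass $O(1)$, which proves the upper bound.

For the lower bound, suppose $x:=\ell-B_0-b^{(t)}-\omega>0$. All margins up to time $t$ are at most $\ell-x$, and $\ell-x\ge0$. Hence $\sigma(-u^{(k)})\ge e^{x-\ell}/2$, and

$$
\ell\ge b^{(t)}\gtrsim(1-e^{-\ell})e^x.
$$

Thus $e^x=O(1+\ell)$, so $x\le L$.

**(ii)** The reference probability satisfies $p\ge e^{-\omega}/2$. Hence $w(u)\le2^{1+\beta}e^{\beta(u+\omega)}$. Once $b^{(k)}\ge B+\ell/\beta+2\omega$, this is $O(e^{-\ell})$. The remaining steps add mass $O(1)$.

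**(iii)** While $b^{(k)}\le1$, we have $w\le2e^{1+\omega-B}$. The total mass of these steps is $O(e^{\ell+\omega-B})=O(e^{-L})$, which is less than one. Induction on $k$ gives the claim.

**(iv)** For every $u$,

$$
w(u)\ge\sigma(u)^\beta\sigma(-u)\ge2^{-1-\beta}\min\{e^{-u},e^{\beta u}\}. \tag{11}
$$

If the claim fails, all margins up to time $t$ lie in $[-(\ell-L)/\beta,\ \ell-L]$. Then (11) gives $b^{(t)}\gtrsim e^L=(2+\ell)^C$. But failure of the claim also gives $b^{(t)}\le(1+1/\beta)\ell$. This is a contradiction for large $C$. ∎

### A.7 Proof of Lemma 10

We show that the randomness of the data separates the times at which the forget examples are released. The proof uses only Steps 1 and 2 of Appendix A.4.

Write each iterate as $\theta=\sum_ic_iz_i$, so that $u=c+Ec$. Let $\tilde\omega_i$ be the maximum of $|(Ec)_i|$ over all training iterates and all unlearning iterates with $\ell_t\le2B$. Lemmas 8 and 9, together with (5), give

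$$
\|\tilde\omega\|_n=O(\delta B),\qquad |c_i|\le C(B+\tilde\omega_i)
$$

at all these iterates.

By (U), we can choose $\psi$ with $\delta B^2\ll\psi\ll\sqrt\chi$. Since $\chi\le\delta$, condition (U) also gives $\chi=o(B^{-4})$, so $\psi=o(B^{-2})$. Call $i$ *good* if $\tilde\omega_i\le\psi$. By Markov's inequality, only $o(n/B^2)$ indices are not good. They contribute $o(1)$ to the $\|\cdot\|_n$-norm of any average of the vectors $c$.

**A clock for each example.** Consider a step for a good example with $c_i\ge0$ and step size $\eta_i$. Its mass satisfies

$$
a_i=\eta_ie^{-c_i-(Ec)_i}\big(1+O(e^{-c_i})\big),\qquad a_i\asymp\eta_ie^{-c_i}.
$$

For an NPO step, this uses $W_i=1+O(e^{-c_i})$, which holds because $c_i$ is at most its reference value. It follows that $e^{c_i}$ changes by

$$
\pm\eta_i\big(1-(Ec)_i+O(\psi^2)\big)+O(a_i), \tag{12}
$$

with the minus sign for NPO.

Put $N=\eta T/n=\eta e^B$ and $t^\star=\lfloor mT/n\rfloor$. The terms $O(a_i)$ sum to $O(B)$. This is $O(\psi^2N)$, since $\psi\ge\chi=e^{-o(B)}$. For $i\in\mathcal F$, let $t_i$ be the first unlearning step with $c_i<0$. Summing (12), a good example satisfies

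$$
\frac{e^{c_i}}N=O(\psi)+
\begin{cases}
k/T,&\text{at training step }k,\\[2pt]
1-k/t^\star,&\text{at unlearning step }k\le\min\{t_i,2t^\star\},\ i\in\mathcal F,\\[2pt]
1+\dfrac{\lambda m}{n-m}\dfrac k{t^\star},&\text{at unlearning step }k\le t^\star,\ i\in\mathcal R.
\end{cases} \tag{13}
$$

In particular, $t_i=t^\star(1+O(\psi))$ for good $i\in\mathcal F$.

**Expansion of the release times.** Let $\bar c$ be the average of $c$ over the training steps, and let $\tilde c$ be its average over the first $t^\star$ unlearning steps. For good $i\in\mathcal F$, sum (12) over training, and then over unlearning up to $t_i$. In the sum of $(Ec)_i$, replacing the endpoint $t_i$ by $t^\star$ costs $O(\psi^2t^\star)$. We obtain

$$
t_i/t^\star=1+\big(E(\tilde c-\bar c)\big)_i+O(\psi^2). \tag{14}
$$

To evaluate the averages, take logarithms in (13) wherever the main term exceeds $\sqrt\psi$. The other steps change each average by $O(\sqrt\psi B)=o(1)$. Since $\int_0^1\log x\,dx=-1$, good indices satisfy

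$$
\bar c_i=\log N-1+o(1),\qquad
\tilde c_i=\log N+o(1)+
\begin{cases}-1,&i\in\mathcal F,\\ \kappa_0,&i\in\mathcal R,\end{cases}
$$

where $\kappa_0=\int_0^1\log\big(1+\frac{\lambda\alpha}{1-\alpha}x\big)\,dx\ge0$. Hence

$$
\|\tilde c-\bar c-(1+\kappa_0)\mathbf 1_{\mathcal R}\|_n=o(1).
$$

The rank-one part of $E$ shifts all coordinates equally. Also, $\|E'\|_{\rm op}=O(\chi)$ because $d\le n^3$. Thus (14) gives a number $\Gamma$, independent of $i$, such that all but $o(n)$ forget examples satisfy

$$
t_i/t^\star=\Gamma+(1+\kappa_0)Y_i+o(\chi),\qquad Y_i=\Big\langle\xi_i,\sum_{j\in\mathcal R}\xi_j\Big\rangle.
$$

Given the retain data, the $Y_i$ for $i\in\mathcal F$ are independent and identically distributed. By (4), $\|\sum_{j\in\mathcal R}\xi_j\|^2=(1-\alpha+o(1))n$. So the conditional law of $Y_i/\chi$ converges to $\mathcal N(0,1-\alpha)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function converges uniformly in probability to this continuous limit. With probability tending to one, every interval of length $2\chi^2t^\star$ therefore contains only $o(n)$ of the $t_i$.

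**Conclusion.** Fix $t$ with $\ell_t\le2B$. All but $o(n)$ forget examples are good and satisfy $|t_i-t|\ge\chi^2t^\star$. Their reference coefficients are $B+O(1)$, and $\chi^2N=e^{B-o(B)}$. There are two cases.

- If $t_i\ge t+\chi^2t^\star$, summing (12) from $t$ to $t_i$ gives $e^{c_i^{(t)}}\ge\chi^2N/2-O(B)$. Hence $b_i^{(t)}=o(B)$.
- If $t_i\le t-\chi^2t^\star$, the margin lies in $[c_i^{(t)}-1,\,1]$ from step $t_i$ to step $t$. By (11), these steps have total mass $\gtrsim\chi^2Ne^{\beta c_i^{(t)}}$. This mass is $O(B)$, so $c_i^{(t)}\le-B/\beta+o(B)$. Hence $b_i^{(t)}\ge B/\alpha_\beta-o(B)$.

In both cases, $\min\{b_i^{(t)},B\}\le\alpha_\beta b_i^{(t)}+o(B)$. Each remaining example contributes at most $B$ to the left side of the lemma. Summing proves the claim. ∎

### A.8 Proof of Proposition 6

For the retrained model, Step 1 of Appendix A.4 gives coefficients within $o(B)$ of $B\mathbf 1_{\mathcal R}$ in the norm $\|\cdot\|_n$.

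For unlikelihood, a step has mass $(\eta/m)\sigma(u_i)$. Define $\omega_i$ as in Step 2 of Appendix A.4. While $b_i\le B-\omega_i$, each step adds at least $\eta/(2m)$. Once $b_i\ge B+\omega_i+\ell_t$, the remaining steps add $O(1)$ in total. For the stated times, therefore,

$$
|b_i^{(t)}-B|\le\omega_i+\ell_t+O(1)\qquad(i\in\mathcal F).
$$

Since $\ell_t=o(B)$, Lemma 8 gives $\|b^{(t)}-B\mathbf 1_{\mathcal F}\|_n=o(B)$. Thus $\theta^{(t)}-\nu g$ also has coefficients within $o(B)$ of $B\mathbf 1_{\mathcal R}$.

By (4), both models have forget margins of root mean square $o(B)$, and both have signal $1-\alpha+o(1)$. The Chebyshev bound in Step 2 gives test error $o(1)$. ∎
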